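# Source Separation with Side Information from Mixtures Alone: Exact Conditions for Unknown Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sabetsarvestani, Renna, Kiraly and Rodrigues determined, to within one measurement, when two Gaussian mixture sources can be separated from noisy projections of their sum and from side information. Their guarantee assumes that the decoder is given the model. We remove this assumption. Our decoders see $T$ mixed patches, each with its own random kernel, and receive no model parameter and no unmixed example. We assume that the components of each source have distinct supports and distinct side-information marginals. Error is measured up to one constant offset, which the data cannot determine.

Among models that can be separated when known, an explicit rigidity condition is necessary and sufficient for the data to determine the separation. Under it, one decoder attains the known-model minimum mean-squared error at every noise level as $T\to\infty$. For models with at least two components per source, we also characterize exactly when the low-noise error decays exponentially in $T$. In every other case the local minimax error is at least of order $1/T$.

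For generic nonzero innovation spaces, the known sufficient condition for compressive separation already gives exponential decay, provided that each source has more components than its largest innovation rank. The decoders are exhaustive searches and are not claimed to be efficient.

## I. INTRODUCTION

Two signals cannot be recovered from their sum without prior knowledge, and side information is one way to supply it. A radiograph of a double-sided painting, for example, superimposes the two sides, while a photograph of each side is available separately.

Sabetsarvestani *et al.* [1] model each source jointly with its side signal by a Gaussian mixture model (GMM), and observe $m$ noisy random projections of the sum. Let $U_i,V_j\subset\mathbb R^n$ be the innovation spaces of the components, that is, the ranges of the source covariances conditioned on the side information. Put $d=\max_{i,j}(\dim U_i+\dim V_j)$. Their main result [1, Thms. 2 and 3] concerns generic covariance ranges. For the minimum mean-squared error (MMSE) to vanish with the noise, it is necessary that $m\ge d$ and that every $U_i\cap V_j$ be trivial. The same conditions with $m>d$ are sufficient.

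This guarantee has three limitations.

- *Known model.* The decoder is given both GMMs exactly. The learning error is explicitly left out of the analysis.
- *Unmixed examples.* The GMMs are fitted to separated sources, which may not be available.
- *Sample size.* Nothing is said about how the error depends on the amount of data.

We address all three by asking the decoder to separate $T$ patches using only those patches.

### A. Contributions

We assume throughout that the components of each source have distinct supports and distinct side-information marginals. Kernels are drawn independently for each patch, and error is measured up to a constant offset.

1. Among models that can be separated when known, we characterize those whose separation is determined by the mixtures. For these, one decoder attains the known-model MMSE at every noise level as $T\to\infty$ (Theorem 1).
2. With at least two components per source, we give a necessary and sufficient condition for the low-noise error to decay exponentially in $T$. If it fails, every decoder has local worst-case error at least $c/T$ (Theorem 2).
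3. We evaluate these conditions for generic nonzero innovation spaces (Theorem 3). If $d<m<n$ and each source has more components than its largest innovation rank, the decay is exponential. For generic rigid models with $m>d$ and at least two components per source, the error is either exponentially small or of order exactly $1/T$.

### B. Organization

Section II reviews earlier work. Section III describes the model and the decoders, and Section IV states the guarantees. Section V gives examples and Section VI concludes. The proofs are in the Appendices.

### C. Notation

We write $A^\top$, $A^\dagger$ and $\operatorname{Im}A$ for the transpose, pseudoinverse and range, and $A\succeq0$ for positive semidefiniteness. The Euclidean norm is $|\cdot|$. Positive constants $C,c$ may depend on the model and the dimensions, but not on $T$.

## II. RELATED WORK

### A. Known Models

The conditions in [1] build on those for reconstructing one GMM signal, without side information [2] and with it [3]. These analyses give the decoder the model, and leave a gap of one measurement.

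### B. Unknown Models

A general signal model cannot be learned through a single compressive kernel [4]. With varying kernels one can learn GMMs [5], unions of subspaces [6] and, by the Cramér–Wold theorem, arbitrary laws [7]. Tachella, Chen and Davies [8] show that $G$ generic kernels identify a $k$-dimensional signal set when $m>k+n/G$. In our setting such results concern the law of the *sum*. They do not say how to divide it between two sources, which is the main question here.

Separation from mixtures alone has been demonstrated for radiographs with side information [9], [10], and for other signals by remixing [11], [12]. We know of no earlier necessary and sufficient conditions for the model of [1] in this setting.

Several of our tools are classical. Decoder 1 uses the route from identifiability to consistency of Le Cam and Schwartz [13]. Decoder 2 is a minimum description length rule [14]. Lemma 3 is a dimension count in the spirit of [6]. Appendix D uses Le Cam's two-point method [15]. Appendix E draws on ideas from shorted operators [16] and the four-subspace problem [17].

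## III. PROPOSED SOURCE SEPARATION APPROACH

Patch $t\in\{1,\dots,T\}$ carries sources $x_{1,t},x_{2,t}\in\mathbb R^n$ and side signals $y_{1,t}\in\mathbb R^{n_1}$, $y_{2,t}\in\mathbb R^{n_2}$. The decoder knows $\sigma>0$, and observes $\Phi_t$ and

$$v_t=\Phi_t(x_{1,t}+x_{2,t})+\sigma g_{0,t},\qquad u_{k,t}=y_{k,t}+\sigma g_{k,t}\quad(k=1,2).\tag{1}$$

The noise vectors are standard Gaussian. The kernel $\Phi_t$ is uniform among $m\times n$ matrices with orthonormal rows, where $1\le m\le n$. Signals, kernels and noises are independent, and patches are i.i.d. Each patch thus follows the model of [1]. The case $m=n$ is equivalent to $\Phi_t=I$.

We write $x=(x_1,x_2)$, $y=(y_1,y_2)$, $s=x_1+x_2$ and $N=n+n_1+n_2$.

The pairs $(x_1,y_1)$ and $(x_2,y_2)$ are independent GMMs. Their labels $i\le\alpha$ and $j\le\beta$ have probabilities $p_i,q_j>0$. We call $\kappa=(i,j)$ a *class*. Given the class, Gaussian regression gives

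$$x_1=a_i+L_iy_1+z_1,\qquad x_2=b_j+M_jy_2+z_2,\tag{2}$$

where $z_1\sim\mathcal N(0,A_i)$, $z_2\sim\mathcal N(0,B_j)$ and $y$ are independent. Put

$$U_i=\operatorname{Im}A_i,\quad V_j=\operatorname{Im}B_j,\quad r_i=\dim U_i,\quad r'_j=\dim V_j,\quad d_\kappa=r_i+r'_j,\quad d=\max_\kappa d_\kappa .$$

Let $E_i$, $F_j$, $Y_\kappa$ and $S_\kappa$ be the supports of $(x_1,y_1)$, $(x_2,y_2)$, $y$ and $(s,y)$ given the class. All are affine subspaces.

A model $\theta$ is the list of weights, means and joint covariances. We consider only *admissible* models. This means that, within each source, the components have pairwise distinct supports and pairwise distinct side-information marginals. Both properties hold when the side-information covariances have distinct ranges.

A model is *separable* if $U_i\cap V_j=\{0\}$ for all $i,j$ and the $S_\kappa$ are pairwise distinct. In that case $(s,y)$ determines $x$ almost surely.

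A *neighborhood* of $\theta$ is taken among models with the same $\alpha,\beta$ and the same ranks of all joint and side-information covariances.

Replacing $(x_1,x_2)$ by $(x_1+c,x_2-c)$ does not change the data. We therefore measure an error $e=(e_{1,t},e_{2,t})_{t\le T}$ by the seminorm

$$\|e\|_*^2=\min_{c\in\mathbb R^n}\frac1T\sum_t\big(|e_{1,t}-c|^2+|e_{2,t}+c|^2\big)\ \ge\ \frac1{2T^2}\sum_{t,t'}|e_t-e_{t'}|^2 .\tag{3}$$

The risk of a decoder and its low-noise limit are

$$R_T(\sigma,\theta)=\mathbb E\|\hat x-x\|_*^2,\qquad \bar R_T(\theta)=\limsup_{\sigma\to0}R_T(\sigma,\theta).$$

Let $\mathrm{MMSE}(\sigma,\theta)$ be the known-model MMSE of one patch, averaged over the kernel. Different patches are independent given the data, so (3) shows that every decoder has

$$R_T(\sigma,\theta)\ge(1-1/T)\,\mathrm{MMSE}(\sigma,\theta).\tag{4}$$

None of the following decoders knows $\alpha$, $\beta$ or any rank. Each outputs zero if its search finds nothing.

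### A. Decoder 1: Fitting the Law

Let $Q_\theta$ be the law of one observed patch and $\hat Q$ the empirical law. Fix continuous functions $\varphi_k$, with $|\varphi_k|\le1$, whose integrals determine a law. Put

$$\operatorname{dist}(P,P')=\sum_{k\ge1}2^{-k}\Big|\int\varphi_k\,d(P-P')\Big|.$$

For fixed $\alpha,\beta$ and ranks, the separable models with $\mathbb Ex_1=0$ form a locally closed subset of a Euclidean space. All such models are therefore exhausted by compact sets $\Theta_1,\Theta_2,\dots$, each with fixed $\alpha,\beta$.

Take the first $\Theta_k$ that contains a model $\hat\theta$ with $\operatorname{dist}(\hat Q,Q_{\hat\theta})<T^{-1/4}$. Choose the first such $\hat\theta$ in a fixed countable dense subset. For each patch, output the conditional mean of $x$ under $\hat\theta$, projected onto the ball of radius $\log T$.

### B. Decoder 2: Fitting the Supports

A *candidate* consists of:

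- a partition of the patches into the cells of an $\alpha'\times\beta'$ array, with no empty cell;
- points $(\hat x_{k,t},\hat y_{k,t})$ of norm at most $T$, for $k=1,2$ and $t\le T$.

It is *feasible* if all residuals $|v_t-\Phi_t(\hat x_{1,t}+\hat x_{2,t})|$ and $|u_{k,t}-\hat y_{k,t}|$ are at most $\sqrt\sigma$.

Let $E'_i$ be the affine hull of the points $(\hat x_{1,t},\hat y_{1,t})$ in row $i$. Let $F'_j$ be that of the points $(\hat x_{2,t},\hat y_{2,t})$ in column $j$. If patch $t$ lies in cell $(i'_t,j'_t)$, the *cost* is

$$\sum_t\big(\dim E'_{i'_t}+\dim F'_{j'_t}\big)+\Lambda\alpha'\beta',\qquad \Lambda=(N+1)N^2+1.\tag{5}$$

For each cell, form the vector of empirical first and second moments of $u_1$, and likewise for $u_2$. The *discrepancy* is the largest distance between two $u_1$-vectors in one row or two $u_2$-vectors in one column.

Among feasible candidates of least cost, choose one of least discrepancy and output its $\hat x$.

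### C. Decoder 3: Splitting the Covariances

Run Decoder 2. Let $\hat\psi$ list the empirical means and covariances of $(\hat x_1+\hat x_2,\hat y)$ in its cells.

A *parameter array* $\vartheta$ lists means and positive semidefinite joint covariances for $\alpha'$ and $\beta'$ components. We normalize it so that the first $x_1$-mean is zero. Let $\psi(\vartheta)$ list the resulting means and covariances of $(s,y)$ in each class. Let $\operatorname{rk}(\vartheta)$ be the sum, over all classes, of the two joint covariance ranks.

Among arrays with $|\psi(\vartheta)-\hat\psi|\le T^{-1/4}$, minimize first $\operatorname{rk}(\vartheta)$ and then $|\psi(\vartheta)-\hat\psi|$. Call the result $\hat\vartheta$.

For each patch, use the class given by its cell to form the Gaussian conditional mean

$$\mathbb Ex+\operatorname{Cov}(x,w)\operatorname{Cov}(w)^\dagger(w-\mathbb Ew),\qquad w=(s,y),\tag{6}$$

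under $\hat\vartheta$. Evaluate it at $w=(\hat x_1+\hat x_2,\hat y)$ and project onto the ball of radius $T^2$.

Decoders 2 and 3 are given by semialgebraic conditions, so remaining ties can be broken measurably.

## IV. PROPOSED SEPARATION APPROACH: IDENTIFIABILITY CONDITIONS

Call $\theta$ *reliable at $m$* if $\mathrm{MMSE}(\sigma,\theta)\to0$ as $\sigma\to0$. By dominated convergence, this is the almost-sure notion of [1]. We need the conditions of [1]–[3] in the following exact form, which is a preliminary and not our contribution.

**Lemma 1.** An admissible model is reliable at $m$ if and only if it is separable, $m\ge d$, and the classes with $d_\kappa=m$ have pairwise distinct $Y_\kappa$.

*Proof.* See Appendix A. □

### A. Many Patches

A separable model is *rigid* if $D=0$ is the only symmetric matrix such that, for all $i,j$,

$$A_i+D\succeq0,\qquad B_j-D\succeq0,\qquad \operatorname{Im}(A_i+D)\cap\operatorname{Im}(B_j-D)=\{0\}.\tag{7}$$

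**Theorem 1.** Let $\theta$ be admissible and separable.

(a) If $\theta$ is rigid, then for every $m\ge1$ and $\sigma>0$, Decoder 1 satisfies

$$\lim_{T\to\infty}R_T(\sigma,\theta)=\mathrm{MMSE}(\sigma,\theta).$$

In particular, $\lim_{\sigma\to0}\lim_{T\to\infty}R_T(\sigma,\theta)=0$ exactly when $\theta$ is reliable at $m$.

(b) If $\theta$ is not rigid, there is an admissible separable $\theta'$ that gives the same data law and is reliable at the same values of $m$. Moreover, there is $c>0$ such that every decoder has

$$R_T(\sigma,\theta)+R_T(\sigma,\theta')\ge c\quad\text{for all }m,\ \sigma\text{ and }T\ge2 .$$

*Proof.* See Appendix B. □

**Remark 1.** If $\beta=1$ and $B_1\ne0$, then $D=B_1$ satisfies (7). A single Gaussian source with nonzero innovation therefore never gives a rigid model. The decoder relies on the variation between components.

### B. Finitely Many Patches

A separable model is *$m$-anchored* if the following holds for all vectors $\delta_1,\dots,\delta_\alpha,\varepsilon_1,\dots,\varepsilon_\beta\in\mathbb R^n$. Whenever

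$$\delta_i+\varepsilon_j\in U_i+V_j\quad\text{for every }(i,j)\text{ with }r_i+r'_j<m,\tag{8}$$

there is a single $c\in\mathbb R^n$ with

$$\delta_i-c\in U_i\quad\text{and}\quad\varepsilon_j+c\in V_j\quad\text{for all }i,j.\tag{9}$$

This is a rank test. Consider the linear map

$$\Gamma:(\delta_i,\varepsilon_j,e_{ij},f_{ij})\mapsto(\delta_i+\varepsilon_j-e_{ij}-f_{ij}),\qquad e_{ij}\in U_i,\ f_{ij}\in V_j,$$

where $(i,j)$ ranges over the pairs in (8). The solutions of the form (9) give a subspace of $\ker\Gamma$ of dimension $n+\sum r_i+\sum r'_j$. The model is anchored exactly when this subspace is the whole kernel. In particular, anchoring is an open condition.

**Theorem 2.** Let $\theta$ be admissible, with $\alpha,\beta\ge2$.

(a) If $\theta$ is reliable at $m$ and $m$-anchored, then on some neighborhood $\Theta$ of $\theta$, Decoder 2 satisfies

$$\sup_{\theta'\in\Theta}\bar R_T(\theta')\le Ce^{-cT}.$$

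(b) Otherwise, for every neighborhood $\Theta$ of $\theta$, there is $c>0$ such that for all large $T$ every decoder has

$$\sup_{\theta'\in\Theta}\bar R_T(\theta')\ge c/T .$$

*Proof.* See Appendices C and D. □

### C. Generic GMM Signals

Put $r=\max_ir_i$ and $r'=\max_jr'_j$, so that $d=r+r'$.

**Theorem 3.** Fix $\alpha,\beta\ge2$ and ranks $r_i,r'_j\ge1$ with $d<n$. For almost every choice of the subspaces $U_i,V_j$, every admissible model $\theta$ with these innovation spaces is separable and has the following properties.

(a) It fails to be rigid exactly when one of these exists:

- a nonzero $w\in\bigcap_iU_i$ with $w^\top A_i^\dagger w$ independent of $i$;
- a nonzero $w\in\bigcap_jV_j$ with $w^\top B_j^\dagger w$ independent of $j$.

In particular, it is rigid if $\sum_i(n-r_i)\ge n$ and $\sum_j(n-r'_j)\ge n$.

(b) If it is rigid and $m>d$, then Decoder 3 has $\sup_{\theta'\in\Theta}\bar R_T(\theta')\le C/T$ on some neighborhood $\Theta$ of $\theta$.

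(c) If $m>d$ and

$$n-d\ \ge\ \Big\lceil\frac r{\alpha-1}\Big\rceil+\Big\lceil\frac{r'}{\beta-1}\Big\rceil,\tag{10}$$

then it is $m$-anchored, so Theorem 2(a) applies.

(d) Suppose all $r_i=r$ and all $r'_j=r'$. If $m=d$, or if $m>d$ and $n-d<\frac r{\alpha-1}+\frac{r'}{\beta-1}$, then it is not $m$-anchored, so Theorem 2(b) applies.

*Proof.* See Appendix E. □

The model of [1] has $m<n$. Its sufficient condition $m>d$ then forces $n-d\ge2$, which is (10) when $\alpha>r$ and $\beta>r'$.

**Corollary 1.** In the setting of Theorem 3, let $\alpha>r$, $\beta>r'$ and $d<m<n$. Then Decoder 2 has $\bar R_T(\theta)\le Ce^{-cT}$.

For these models, the sufficient condition of [1] holds for a decoder that has never seen an unmixed source.

## V. EXAMPLES

*Two components per source.* Take $\alpha=\beta=2$, generic innovation spaces all of dimension $r\ge1$, and $2r<m\le n$. The model is rigid. The local minimax error is of order exactly $1/T$ if $n<4r$, and exponentially small if $n\ge4r$. The known-model conditions do not distinguish these cases.

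*The simulation of [1, Sec. V].* There $n=10$, $\alpha=\beta=2$ and $r=r'=2$, and $m=4$ is reported to suffice. With the model unknown, $m=4$ still suffices as $T\to\infty$ and then $\sigma\to0$, but the local minimax error is at least $c/T$. With $m=5$ it is exponentially small.

*Unequal ranks.* Take $\alpha=\beta=3$, ranks $(2,1,1)$ in both sources, six linearly independent innovation spaces, and $m=d=4$. The model is reliable by Lemma 1, and (8) involves every class except $(1,1)$.

Given (8), we have $\delta_2-\delta_3\in\bigcap_{j=2,3}(U_2+U_3+V_j)=U_2+U_3$. So some $c$ has $\delta_i-c\in U_i$ for $i=2,3$. It follows that

$$\varepsilon_j+c\in(U_2+V_j)\cap(U_3+V_j)=V_j,\qquad \delta_1-c\in(U_1+V_2)\cap(U_1+V_3)=U_1 .$$

The decay is therefore exponential even at $m=d$. The support of the hardest class is learned from the other classes.

## VI. CONCLUSION

For admissible GMMs, we have characterized when the guarantee of [1] survives the loss of the model and of all unmixed examples. With at least two components per source, we have also characterized when the error is exponentially small in the number of patches.

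We have not proved an upper rate for non-anchored models that have $m=d$ or non-generic innovation spaces. Efficient decoding, and components with identical side-information marginals, are also left open.

## APPENDIX A
## PROOF OF LEMMA 1

Realize the noise as Brownian motion at time $\sigma^2$. By martingale convergence, $\mathrm{MMSE}(\sigma,\theta)$ decreases to the noiseless MMSE as $\sigma\to0$. We repeatedly use that $\Phi$ is almost surely injective on any fixed subspace of dimension at most $m$.

*Necessity.* If $U_i\cap V_j\neq\{0\}$ or $d_\kappa>m$, the map $(z_1,z_2)\mapsto\Phi(z_1+z_2)$ is not injective on $U_i\times V_j$. The noiseless MMSE is then positive even if the class is revealed.

Suppose neither happens, but two classes have equal $S_\kappa$, or have $d_\kappa=m$ and equal $Y_\kappa$. For almost every $\Phi$, their laws of $(\Phi s,y)$ are Gaussian with the same support, hence equivalent. In each class, the signal is recovered by an affine bijection from this support onto $E_i\times F_j$. The two images differ by admissibility, so the two maps differ almost everywhere. The noiseless MMSE is again positive.

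*Sufficiency.* Assume the stated conditions. Then $\dim S_\kappa=\dim Y_\kappa+d_\kappa$. For an affine subspace $S'\subset\mathbb R^N$, we use three terms.

- $S'$ *explains* a patch if it contains a point $(s',y)$ with $\Phi s'=\Phi s$.
- $S'$ *matches* $\kappa$ in either of two cases: $d_\kappa<m$ and $S'=S_\kappa$; or $d_\kappa=m$, $\dim S'=\dim S_\kappa$ and the $y$-projection of $S'$ is $Y_\kappa$.
- $S'$ is *deficient* for $\kappa$ if $\dim S'\le\dim S_\kappa$ and $S'$ does not match $\kappa$.

A subspace matching $\kappa$ determines $Y_\kappa$ and $d_\kappa$. By the stated conditions, no subspace matches two classes.

**Lemma 2.** A fixed $S'$ that is deficient for $\kappa$ explains a patch of class $\kappa$ with probability zero.

*Proof.* If the $y$-projection of $S'$ does not contain $Y_\kappa$, it misses $y$ almost surely. Otherwise the fibers $S'_y=\{s':(s',y)\in S'\}$ have dimension at most $d_\kappa$. Dimension $m$ would make $S'$ match $\kappa$, so their dimension is less than $m$.

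Also $S'\not\supset S_\kappa$, since otherwise $S'=S_\kappa$. Hence $s\notin S'_y$ almost surely. The set $S'_y-s$ then avoids zero and spans at most $m$ dimensions, so it almost surely avoids $\ker\Phi$. □

By Lemma 2, among the classes $\kappa'$ for which $S_{\kappa'}$ explains the patch, the true class is almost surely the unique one of least $\dim S_{\kappa'}$. Once the class is known, $\Phi(z_1+z_2)$ determines $z_1$ and $z_2$. □

## APPENDIX B
## PROOF OF THEOREM 1

*Identification.* Suppose $\theta,\theta'$ are admissible and separable, with $Q_\theta=Q_{\theta'}$. The conditional characteristic functions given $\Phi$ agree for almost every kernel, hence for every kernel by continuity. Every vector lies in the row space of some kernel. After dividing out the noise, we see that $(s,y)$ has the same law in both models.

A finite mixture of distinct Gaussian laws determines its components and weights [18]. This extends to singular covariances by first adding standard Gaussian noise.

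Apply this to $y_1$ and to $y_2$. After relabeling, the models have the same weights and side-information marginals. Now apply it to $(s,y)$, whose components are recognized by their $y$-marginals. For every class,

$$A'_i+B'_j=A_i+B_j,$$

$$(a'_i+L'_iy_1)-(a_i+L_iy_1)=(b_j+M_jy_2)-(b'_j+M'_jy_2)\quad\text{on }Y_\kappa .$$

In the second identity, one side depends only on $(i,y_1)$ and the other only on $(j,y_2)$. Both therefore equal one constant $c$.

The first identity gives a single $D$ with $A'_i=A_i+D$ and $B'_j=B_j-D$. Since $\theta'$ is separable, $D$ satisfies (7). If $\theta$ is rigid, $\theta'$ is thus a relabeled offset of $\theta$.

*Part (a).* Offsets affect neither the data nor the risk, so assume $\mathbb Ex_1=0$. Let $k^*$ be the first index for which $\Theta_{k^*}$ contains a model with law $Q_\theta$. By identification, every such model is a relabeling of $\theta$.

Since $\mathbb E\operatorname{dist}(\hat Q,Q_\theta)\le T^{-1/2}$, the event $\operatorname{dist}(\hat Q,Q_\theta)<T^{-1/4}$ fails with probability at most $T^{-1/4}$. The map $\theta'\mapsto Q_{\theta'}$ is continuous. The finitely many earlier compact sets therefore give laws at positive distance from $Q_\theta$.

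On this event, for large $T$, the decoder selects $\Theta_{k^*}$ and $\operatorname{dist}(Q_{\hat\theta},Q_\theta)<2T^{-1/4}$. By compactness, $\hat\theta$ approaches the set of relabelings of $\theta$.

For fixed $\sigma>0$, the conditional mean is a posterior-weighted average of Wiener estimates. It is continuous in the model and invariant under relabeling. On $\Theta_{k^*}$ it is bounded by $C(1+|v|+|u_1|+|u_2|)$. Off the event above, the output contributes at most $T^{-1/4}\log^2T$ to the second moment.

The output for the first patch thus converges in $L^2$ to its true conditional mean. By symmetry among the patches, $\limsup_TR_T\le\mathrm{MMSE}$. The reverse inequality is (4).

*Part (b).* Take $D\ne0$ satisfying (7). Obtain $\theta'$ by replacing $A_i,B_j$ in (2) with $A_i+D,B_j-D$. The joint law of the class and $(s,y)$ is unchanged, and so are $S_\kappa$, $Y_\kappa$ and $d_\kappa$.

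Distinctness of the $S_\kappa$ forces the new component supports to be distinct. Hence $\theta'$ is admissible and separable. By Lemma 1, it is reliable at the same values of $m$.

Reveal the class and $(s,y)$ of every patch to the decoder. Then $x=f(\kappa,s,y)$ under $\theta$, and $x=f'(\kappa,s,y)$ under $\theta'$. The difference $f-f'$ is not almost surely constant, since otherwise the innovation covariances would agree. The revealed data have the same law in both models. By the triangle inequality and (3),

$$R_T(\sigma,\theta)+R_T(\sigma,\theta')\ge\tfrac12\mathbb E\|f-f'\|_*^2\ge\tfrac12(1-1/T)\operatorname{tr}\operatorname{Cov}(f-f')>0.\qquad\square$$

## APPENDIX C
## PROOF OF THEOREM 2(a)

Steps 1–3 use only that $\theta$ is reliable at $m$ and $\alpha,\beta\ge2$. We keep the terms of Appendix A, and say that $S'$ is deficient for a patch if it is deficient for the class of that patch.

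**Lemma 3.** Almost surely, both of the following hold.

1. No affine subspace explains more than $N^2$ patches for which it is deficient.
2. A subspace that matches some class explains no patch for which it is deficient.

*Proof.* Condition on the classes, and fix $N^2+1$ patches. Each $(\Phi_t,s_t,y_t)$ has a density on an algebraic manifold $\mathcal M_t$, the product of the set of kernels and $S_{\kappa_t}$.

For a deficient $S'$, the explained points form a semialgebraic subset of $\mathcal M_t$. It is null by Lemma 2, so its codimension is at least one.

Affine subspaces of any given dimension form a semialgebraic family of dimension at most $N^2$. Consider the tuples consisting of $S'$ and one point of each $\mathcal M_t$, where $S'$ is deficient for all these points and explains them. A semialgebraic set has dimension at most that of its base plus that of its largest fiber, and projections do not increase dimension [19]. The tuples therefore form a set of dimension at most

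$$N^2+\sum_t\dim\mathcal M_t-(N^2+1).$$

Its projection to $\prod_t\mathcal M_t$ is null. A finite union proves the first claim.

For the second, let $S'$ match $\kappa'$ and explain a patch of class $\kappa$. If $d_{\kappa'}<m$, then $S'=S_{\kappa'}$ is fixed and Lemma 2 applies. If $d_{\kappa'}=m$, then $y\in Y_{\kappa'}$, which almost surely forces $Y_\kappa\subset Y_{\kappa'}$. Hence $\dim S_\kappa\le\dim S'$, with equality only if $S'$ matches $\kappa$. □

*Step 1: the good event.* Put $K=\alpha\beta$. Let $\gamma>0$ be the least distance between the side-information moment vectors of two components of one source. Let $\mathcal G$ be the event that:

- each class has at least $p_iq_jT/2$ patches;
- every $(x_{k,t},y_{k,t})$ has norm at most $T$;
- in each class, the empirical moment vectors of $y_1$ and $y_2$ are within $\gamma/5$ of their expectations;
- Lemma 3 holds, and each $\Phi_t$ is injective on the space $U_i+V_j$ of its class.

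The Chernoff and Bernstein inequalities give $\mathbb P(\mathcal G^c)\le Ce^{-cT}$. Take $T$ so large that on $\mathcal G$ every class has more than $\Lambda K$ patches. Fix a realization in $\mathcal G$, including the noise vectors $g_{k,t}$.

*Step 2: exact candidates.* Call a candidate *exact* if it reproduces every $(\Phi_ts_t,y_t)$. The true candidate is exact, and has cost at most

$$C_0=\sum_t\dim S_{\kappa_t}+\Lambda K .$$

Take any exact candidate of cost at most $C_0$. To cell $(i,j)$ attach the subspace

$$S'_{ij}=\{(x_1+x_2,y_1,y_2):(x_1,y_1)\in E'_i,\ (x_2,y_2)\in F'_j\}.$$

It explains every patch in the cell, and $\dim S'_{ij}\le\dim E'_i+\dim F'_j$.

Let $K_1$ cells have a subspace that matches some class, and let $K_0$ be the number of other cells. Let $g$ be the number of patches whose cell does not match their own class.

Compare the term of patch $t$ in (5) with $\dim S_{\kappa_t}$. The excess is:

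- at least $0$ if the cell matches the class of the patch;
- at least $-N$ if the cell is deficient for it;
- at least $1$ otherwise.

By Lemma 3, at most $N^2K_0$ patches are of the second kind. Therefore

$$0\ \ge\ \text{cost}-C_0\ \ge\ g-(N+1)N^2K_0+\Lambda(K_0+K_1-K)\ =\ g+K_0+\Lambda(K_1-K).\tag{11}$$

If some class were matched by no cell, then $g>\Lambda K$, contradicting (11). No subspace matches two classes, so $K_1\ge K$. Now (11) gives $g=K_0=0$, $K_1=K$ and cost exactly $C_0$. The cells are thus precisely the classes, and the subspace of each cell matches its class.

*Step 3: low noise.* For small $\sigma$ the true candidate is feasible. There are finitely many labelings, the candidate points lie in a compact set, and the cost is lower semicontinuous. So every subsequential limit of the chosen candidates, as $\sigma\to0$, is exact and has cost at most $C_0$.

By Step 2, for small $\sigma$ the chosen cells are the classes, and the chosen candidate ties with the true one in cost.

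The true arrangement has discrepancy at most $2\gamma/5+o(1)$. An arrangement with two values of $i$ in one row, or two values of $j$ in one column, has discrepancy at least $3\gamma/5-o(1)$. Hence $i$ is constant on each chosen row, and $j$ on each chosen column.

This gives $\beta'\le\beta$ and $\alpha'\le\alpha$, with equality because $\alpha'\beta'=K$. The chosen labels are therefore the true ones, up to renaming rows and columns.

*Step 4: splitting.* For a limiting candidate, let $(i_t,j_t)$ be the class of patch $t$ and put

$$\delta^t=\hat x_{1,t}-a_{i_t}-L_{i_t}y_{1,t},\qquad \varepsilon^t=\hat x_{2,t}-b_{j_t}-M_{j_t}y_{2,t}.$$

Let $t$ lie in row $i$ and $t'$ in column $j$, with $r_i+r'_j<m$. The point $(\hat x_{1,t}+\hat x_{2,t'},y_{1,t},y_{2,t'})$ belongs to $S'_{ij}=S_{(i,j)}$. Hence $\delta^t+\varepsilon^{t'}\in U_i+V_j$.

Choose one patch from each row and one from each column. Anchoring gives a vector $c$ satisfying (9) for these representatives. Replace the representative of row $i$ by another patch of that row, obtaining a vector $c'$. For any $i'\ne i$ we have $c-c'\in U_{i'}\cap V_1=\{0\}$. The same argument applies to columns. So one $c$ works for all patches:

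$$\hat x_{1,t}-x_{1,t}-c\in U_{i_t},\qquad \hat x_{2,t}-x_{2,t}+c\in V_{j_t}.$$

The sum of these two vectors is annihilated by $\Phi_t$, so both vanish. Thus the loss tends to zero on $\mathcal G$.

The loss is always at most $CT^2+\frac CT\sum_t|x_t|^2$. Dominated convergence and the Cauchy–Schwarz inequality give

$$\bar R_T\le CT^2\,\mathbb P(\mathcal G^c)+C\,\mathbb P(\mathcal G^c)^{1/2}\le Ce^{-cT},$$

after adjusting the constants. The hypotheses are open conditions, and the weights, $\gamma$ and the Gaussian tail bounds are locally uniform. The bound therefore holds on a neighborhood of $\theta$. □

## APPENDIX D
## PROOF OF THEOREM 2(b)

If $\theta$ is not reliable at $m$, use (4). Otherwise take $(\delta_i,\varepsilon_j)$ satisfying (8) but not (9). Let $\theta_h$ be obtained by replacing $a_i,b_j$ with $a_i+h\delta_i,\ b_j+h\varepsilon_j$. It lies in $\Theta$ for small $h>0$.

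Reveal all classes and all noiseless observations $(\Phi_ts_t,y_t)$ to the decoder. In class $(i,j)$, put $w=\delta_i+\varepsilon_j$. There is almost surely a unique $\omega\in U_i+V_j$ with $\Phi\omega=\Phi w$. Indeed, if $d_\kappa<m$ then $\omega=w$ by (8). If $d_\kappa=m$, then $\Phi$ maps $U_i+V_j$ bijectively onto $\mathbb R^m$.

Write $\omega=\omega_1+\omega_2$ with $\omega_1\in U_i$ and $\omega_2\in V_j$. The same revealed data correspond, under $\theta_h$ and $\theta$, to signals that differ by $h\Delta$, where

$$\Delta=(\delta_i-\omega_1,\ \varepsilon_j-\omega_2).$$

Given $(\kappa,\Phi)$, the two laws of one revealed patch differ by a Gaussian mean shift. Their Hellinger affinity is

$$\rho=\exp\big(-h^2\omega^\top(A_i+B_j)^\dagger\omega/8\big).$$

Both $\Delta$ and $\rho$ depend only on $(\kappa,\Phi)$.

Condition on all classes and kernels. Apply the triangle inequality and Le Cam's bound $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$ [15], and then (3). For $T\ge2$ and every $\sigma$,

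$$R_T(\sigma,\theta)+R_T(\sigma,\theta_h)\ \ge\ \frac{h^2}4\,\mathbb E\Big[\|\Delta\|_*^2\prod_t\rho_t^2\Big]\ \ge\ \frac{h^2}{16}\,\mathbb E\big[|\Delta-\tilde\Delta|^2\rho^2\tilde\rho^2\big]\,(\mathbb E\rho^2)^{T-2},\tag{12}$$

where tildes denote an independent copy.

*Case 1: $w\in U_i+V_j$ in every class.* Then $\omega=w$, and $\Delta$ depends only on the class. It is not constant. If it were $(c,c')$, then $c+c'=w-\omega=0$ and (9) would hold. Also $\rho^2\ge e^{-Ch^2}$. With $h=T^{-1/2}$, the right side of (12) is at least $c/T$.

*Case 2: $w\notin H=U_i+V_j$ in some class $\kappa_0$.* Then $\dim H=m<n$, and $\omega$ is the projection of $w$ onto $H$ along $\ker\Phi$. Decompose $w=w_\parallel+w_\perp$ orthogonally with respect to $H$.

The line $\ker\Phi\cap(H\oplus\mathbb Rw_\perp)$ is uniformly distributed in $H\oplus\mathbb Rw_\perp$. Hence $\omega=w_\parallel+|w_\perp|\zeta$, where $\zeta$ is a standard Gaussian vector in $H$ divided by an independent standard Gaussian scalar. Its density is proportional to $(1+|\zeta|^2)^{-(m+1)/2}$.

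Every class is of this kind or has constant $\omega$. So, for large $\lambda$,

$$\mathbb P(|\omega|>\lambda)\le C/\lambda,\qquad \mathbb P(\kappa=\kappa_0,\ \lambda\le|\omega|\le2\lambda)\ge c/\lambda .$$

The first bound gives $1-\mathbb E\rho^2\le\mathbb E\min(1,Ch^2|\omega|^2)\le Ch$.

For a large constant $C_1$, the event $\{1/h\le|\omega|\le2/h,\ |\tilde\omega|\le C_1\}$ has probability at least $ch$. On it, for small $h$, we have $|\Delta-\tilde\Delta|\ge c/h$ and $\rho\tilde\rho\ge c$. The right side of (12) is therefore at least $ch(1-Ch)^{T-2}$. Taking $h=1/T$ gives $c/T$.

In both cases $h$ does not depend on $\sigma$, so the bound passes to $\bar R_T$. □

## APPENDIX E
## PROOF OF THEOREM 3

Since $d<n$, almost every configuration has $U_i\cap V_j=\{0\}$. Moreover, no $U_i$ lies in $U_{i'}+V_j$ with $i'\ne i$, and likewise for the $V_j$. The spaces $U_i+V_j$ are thus distinct, and the model is separable. By Lemma 1, it is reliable at every $m>d$.

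Say that a subspace $W$ *splits* if $W=(U_i\cap W)\oplus(V_j\cap W)$ for all $i,j$.

**Lemma 4.** For almost every configuration, every splitting $W$ satisfies $U_1\cap W=\{0\}$ or $V_1\cap W=\{0\}$.

*Proof.* We have $r_1+r_2+r'_1+r'_2\le2n-2$. So $U_1\cap U_2$ or $V_1\cap V_2$ is generically trivial. By symmetry, assume the latter.

Suppose $V_1\cap W\ne\{0\}$. Projection along $U_1\cap W$ is an isomorphism $\tau:V_1\cap W\to V_2\cap W$. Projection along $U_2\cap W$ is an isomorphism $\tau'$ in the other direction.

Complexify. Let $f_1$ be an eigenvector of $\tau'\tau$ with eigenvalue $\lambda$, and put $f_2=\tau f_1$. Then

$$f_1\in V_1,\qquad f_2\in V_2,\qquad f_1-f_2\in U_1,\qquad f_2-\lambda f_1\in U_2.\tag{13}$$

All four vectors are nonzero, because $V_1\cap V_2=\{0\}$.

The triples $(f_1,f_2,\lambda)$ have complex dimension $2n+1$. For each triple with the four vectors nonzero, (13) defines a subvariety of the product of four complex Grassmannians. Its codimension is

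$$4n-(r_1+r_2+r'_1+r'_2)\ge2n+2 .$$

The configurations that admit such a triple therefore lie in a proper algebraic subset. The real points of that subset have measure zero. □

*Part (a).* Let $D\neq0$ satisfy (7), and put $W=\operatorname{Im}D$. We first show that $W$ splits.

Any $\xi\perp U_i\cap W$ can be written as $\xi_1+\xi_2$ with $\xi_1\perp U_i$ and $\xi_2\perp W$. Then

$$\xi^\top D\xi=\xi_1^\top(A_i+D)\xi_1\ge0,$$

and equality forces $D\xi=(A_i+D)\xi_1=0$. Similarly, $\xi^\top D\xi\le0$ whenever $\xi\perp V_j\cap W$. A vector orthogonal to both intersections therefore lies in $\ker D=W^\perp$. This proves that $W$ splits.

By Lemma 4 and symmetry, we may assume $V_1\cap W=\{0\}$. Then $W\subset\bigcap_iU_i$, and the last inequality holds for every $\xi$. So $P=-D\succeq0$.

Since $\operatorname{Im}(B_j+P)\supset W$, condition (7) gives $\operatorname{Im}(A_i-P)\cap\operatorname{Im}P=\{0\}$. Equivalently, $\ker(A_i-P)+\ker P=\mathbb R^n$.

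Take $w=P\xi\ne0$, and write $\xi=\xi'+\xi''$ according to this sum. Then $A_i\xi'=P\xi'=w$, so

$$w^\top A_i^\dagger w=\xi'^\top P\xi'=\xi^\top P\xi ,$$

which does not depend on $i$.

Conversely, suppose $0\ne w\in\bigcap_iU_i$ and $w^\top A_i^\dagger w=\lambda$ for all $i$. Put $D=-ww^\top/\lambda$. Then $A_i+D$ is positive semidefinite of rank $r_i-1$, and $B_j-D$ is positive semidefinite of rank $r'_j+1$. Their ranks add up to the rank of their sum, so (7) holds. The other source is symmetric.

Finally, generic subspaces whose codimensions sum to at least $n$ intersect trivially. This gives the last assertion of (a).

*Part (b).* Let $\vartheta$ be the normalized parameter array of $\theta$. The map $\psi$ is linear. Its kernel consists of the perturbations that add one symmetric matrix $D$ to every $x_1$-covariance block and subtract it from every $x_2$-covariance block. We need two facts.

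**(i) Local injectivity.** On the manifold of arrays with the same joint ranks as $\vartheta$, the map $\psi$ is an immersion at $\vartheta$.

A tangent perturbation of a fixed-rank covariance vanishes, as a quadratic form, on the kernel of that covariance. For $\xi\perp U_i$, the vector $(\xi,-L_i^\top\xi)$ lies in the kernel of the $i$th joint covariance. So if a perturbation $D$ in $\ker\psi$ is tangent, its quadratic form vanishes on every $U_i^\perp$, and likewise on every $V_j^\perp$.

Put $W=\operatorname{Im}D$. The form is nondegenerate on $W$. By the decomposition $\xi=\xi_1+\xi_2$ from part (a), it vanishes on the orthogonal complement of $U_i\cap W$ in $W$. An isotropic subspace has at most half the dimension, so $\dim(U_i\cap W)\ge\frac12\dim W$. The same holds for $V_j\cap W$.

Thus $W$ splits into summands of equal dimension. Lemma 4 gives $W=\{0\}$, proving (i). In particular, $\psi$ is bi-Lipschitz on a neighborhood of $\vartheta$ in this manifold.

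**(ii) Global uniqueness.** If $\psi(\vartheta')$ is close enough to $\psi(\vartheta)$ and $\operatorname{rk}(\vartheta')\le\operatorname{rk}(\vartheta)$, then $\vartheta'$ lies in that neighborhood.

First suppose $\psi(\vartheta')=\psi(\vartheta)$. The innovation covariances of $\vartheta'$ are then $A_i+D$ and $B_j-D$. A joint rank is the side-information rank plus the innovation rank, and

$$\operatorname{rank}(A_i+D)+\operatorname{rank}(B_j-D)\ge\operatorname{rank}(A_i+B_j)=r_i+r'_j .$$

The bound on $\operatorname{rk}(\vartheta')$ forces equality for all $i,j$, which is (7). By rigidity, $\vartheta'=\vartheta$.

Now $\psi$ is proper on positive semidefinite normalized arrays, and rank is lower semicontinuous. By compactness, an approximate solution $\vartheta'$ is close to $\vartheta$. Each of its joint ranks is then at least that of $\vartheta$, and the bound on $\operatorname{rk}(\vartheta')$ forces equality. This proves (ii).

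Let the true model lie in a small neighborhood of $\theta$, and let $\vartheta^\circ$ be its normalized array. Steps 1–3 of Appendix C apply. On $\mathcal G$, for small $\sigma$, the labels are correct up to renaming. The finitely many renamings can be treated separately.

Since $m>d$, the subspace of each limiting cell is $S_\kappa$. Injectivity of $\Phi_t$ on $U_i+V_j$ then gives $(\hat x_{1,t}+\hat x_{2,t},\hat y_t)\to(s_t,y_t)$ as $\sigma\to0$. Hence $\hat\psi$ tends to the list $\hat\psi_0$ of noiseless empirical moments.

Put $\eta=|\hat\psi_0-\psi(\vartheta^\circ)|$. Every class has at least $cT$ patches on $\mathcal G$, so Gaussian moment and tail bounds give

$$\mathbb E[\eta^4\mathbf 1_{\mathcal G}]\le C/T^2,\qquad \mathbb P\big(\mathcal G\cap\{\eta>T^{-1/4}/2\}\big)\le Ce^{-c\sqrt T}.$$

On $\mathcal G\cap\{\eta\le T^{-1/4}/2\}$, the array $\vartheta^\circ$ is feasible for small $\sigma$. For large $T$, fact (ii) shows that $\hat\vartheta$ is near $\vartheta$ and has the same ranks. It therefore fits $\hat\psi$ at least as well as $\vartheta^\circ$ does. Fact (i) now gives

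$$\limsup_{\sigma\to0}|\hat\vartheta-\vartheta^\circ|\le C\eta .$$

In each class, the rank of $\operatorname{Cov}(s,y)$ is at most the sum of the two joint ranks, with equality at $\vartheta$. It is therefore constant near $\vartheta$ on the manifold, and the coefficients of (6) are Lipschitz there.

At $\vartheta^\circ$, formula (6) returns the true signal up to an offset. For large $T$ this offset signal lies in the ball of radius $T^2$, so the final projection cannot increase its error. The limiting loss is thus at most

$$C\eta^2\cdot\frac1T\sum_t\big(1+|(s_t,y_t)|^2\big).$$

Its expectation on this event is at most $C/T$, by the Cauchy–Schwarz inequality.

The loss is always at most $CT^4+\frac CT\sum_t|x_t|^2$, so the complementary event contributes $o(1/T)$. The reverse Fatou lemma gives $\bar R_T\le C/T$. All constants are uniform on the neighborhood.

*Part (c).* For $m>d$, condition (8) involves every class. The matrix of $\Gamma$ is polynomial in bases of the $U_i$ and $V_j$, and its kernel always has dimension at least $n+\sum r_i+\sum r'_j$. It suffices to exhibit one configuration with equality, since equality then holds off a proper algebraic set.

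Put $k=\lceil r/(\alpha-1)\rceil$ and $k'=\lceil r'/(\beta-1)\rceil$. By (10), there are disjoint blocks of $r+k$ and $r'+k'$ coordinates. Since $\alpha k\ge r+k$, the first block can be covered by $\alpha$ subsets of size $k$. Let $U_i$ be spanned by $r_i$ coordinates of this block that lie outside the $i$th subset. Define the $V_j$ in the second block in the same way.

Then $U_i\cap V_j=\{0\}$, and every coordinate $\ell$ is omitted by some $U_i$ and by some $V_j$. Condition (8) says that $\delta_i(\ell)=-\varepsilon_j(\ell)$ whenever both $U_i$ and $V_j$ omit $\ell$. All these numbers therefore share one value $c(\ell)$, which is (9).

*Part (d).* If $m=d$, condition (8) is empty. Take $\delta_1\notin U_1$ and all other vectors zero. Then (9) would require $c\in U_2\cap V_1=\{0\}$ and $\delta_1-c\in U_1$, which is impossible.

If $m>d$, the kernel of $\Gamma$ has dimension at least $(\alpha+\beta)n+\alpha\beta d-\alpha\beta n$. Anchoring requires this to be at most $n+\alpha r+\beta r'$. Rearranging gives

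$$n-d\ge\frac r{\alpha-1}+\frac{r'}{\beta-1}.\qquad\square$$
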